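# Short Sales in Log-Robust Portfolio Management: A Counterexample and a Short Proof of a Corrected Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

The main theorem of Kawas and Thiele's 2008 report on Log-robust portfolios with short sales makes two claims for independent assets: the optimal short position is either zero or as large as allowed, and the optimal wealth is given by a one-variable problem built on a linear program. We show with two stocks that both claims are false, so the theorem cannot be proved as stated. We then prove a corrected version. For a fixed short position and fixed sets of long and short stocks, the published formula and allocation exactly solve a more conservative model, in which the exponential return of each short-sold stock is replaced by its chord. The proof needs only one linear programming dual and the inequality $e^y\ge 1+y$. We also optimize the short position in that model, bound its distance from the original model, and give conditions under which the published claims hold.

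## 1 Introduction

A manager who sells short must decide which stocks to borrow and how much of the permitted leverage to use. In a robust model these decisions interact. A small short position can raise the worst-case wealth, because the worst scenario is still a fall in the stocks held. Once the position is large, the worst scenario becomes a rise in the stocks borrowed, and further leverage can do harm. The best position may lie where the two threats balance.

Theorem 2.4 of Kawas and Thiele [5] excludes this possibility. We set out to simplify the proof of that theorem and found that its statement is false. This paper gives a counterexample, identifies the problem that the formula of [5] does solve, and proves this by a short argument. Throughout, the assets are independent in the sense of [5]: each has its own uncertain parameter.

**Literature Review.** The budget of uncertainty and its linear programming dual are due to Bertsimas and Sim [3]. Kawas and Thiele [6] applied the budget to continuously compounded returns and reduced the case without short sales to a linear program. Their report [5] is the closest work to ours, and the model, the formula and the allocation rule below are theirs. We know of no other proof or earlier correction of its main theorem. Our statements concern the December 2008 report; we have not been able to consult the later journal version.

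Our tools are standard. Solving a robust problem from the adversary's side is the principle studied by Beck and Ben-Tal [2]. Tangent bounds on exponentials underlie the certificates of Chandrasekaran and Shah [4]. Replacing concave terms by their chords, and bounding the error at an extreme point, follows Aubin and Ekeland [1] and Udell and Boyd [9]. Our last result combines familiar arguments for concave knapsack problems (Moré and Vavasis [7]) and for convex resource allocation (Zipkin [10]).

**Contributions.**

- (a) We give a short, self-contained proof that the formula of [5] solves the chord model when the short position and the sets of long and short stocks are fixed. The formula of [6] is a special case.
- (b) We disprove both parts of Theorem 2.4 of [5], for the original model and for the intermediate models used in its derivation.
- (c) We optimize the short position in the chord model and reduce its optimal value to a convex problem in two variables.
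- (d) For the original model, we give error bounds, sufficient conditions for maximal short-selling and for exactness, and an exact method to evaluate any portfolio.

**Outline.** Section 2 treats a fixed short position and presents the counterexample. Section 3 lets the short position vary, and Section 4 concludes. The proofs are collected in Appendix A.

## 2 The Case of a Fixed Short Position

### 2.1 Problem Setup

Amounts and wealth are proportional to the initial wealth, so we take $w_0=1$. Our notation is:

- $N=\{1,\dots,n\}$: the stocks, with $n\ge2$,
- $k_1>\dots>k_n>0$: their nominal gross returns, ordered as in [5],
- $a_i=\sigma_i\sqrt T c>0$: the largest deviation of the log-return of stock $i$, for volatility $\sigma_i$, horizon $T$ and range parameter $c$,
- $d_i=k_i(e^{a_i}-1)$: the largest rise of its gross return,
- $\Gamma\in[0,n]$: the budget of uncertainty,
- $p\ge0$: the limit on short sales,
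- $x_i$: the amount held in stock $i$, with positive and negative parts $x_i^+,x_i^-\ge0$.

We call $\sum_i x_i^-$ the *short position*. The feasible portfolios and the possible return vectors are

$$X=\Big\{x:\sum_i x_i=1,\ \sum_i x_i^-\le p\Big\},\qquad R=\Big\{(k_ie^{a_iy_i})_{i\in N}: |y_i|\le1,\ \sum_i|y_i|\le\Gamma\Big\}.$$

The *original model*, Problem (1) of [5], is

$$V=\max_{x\in X}W(x),\qquad W(x)=\min_{r\in R}r\cdot x. \tag{1}$$

The adversary lowers the returns of long stocks and raises those of short stocks. Hence $W(x)=\min_{z\in Z}f(x,z)$, where $Z=\{z\in[0,1]^n:\sum_i z_i\le\Gamma\}$ and

$$f(x,z)=\sum_i x_i^+k_ie^{-a_iz_i}-\sum_i x_i^-k_ie^{a_iz_i}.$$

Two variants occur in the derivation in [5]. The *chord model* replaces $f$ by

$$g(x,z)=\sum_i x_i^+k_ie^{-a_iz_i}-\sum_i x_i^-(k_i+d_iz_i).$$

We write $W_{\rm ch}(x)=\min_{z\in Z}g(x,z)$ and $V_{\rm ch}=\max_{x\in X}W_{\rm ch}(x)$. By convexity of the exponential, $g\le f$, with equality when $z_i\in\{0,1\}$ for every short stock.

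The *split model*, for integer $\Gamma$, requires the adversary to divide $\Gamma$ into two integer budgets, one for the short stocks and one for the others. Problem (4) of [5] does this with $f$, and Problem (7) with $g$. They give the same worst-case wealth $W_{\rm sp}(x)$, because both functions are concave in the short coordinates and therefore have minimizers in which those coordinates are 0 or 1. Clearly

$$W_{\rm ch}\le W\le W_{\rm sp}. \tag{2}$$

### 2.2 The Robust Formulation

Fix a nonempty set $L\subseteq N$ of long stocks, its complement $S$, and a short position $s\ge0$, with $s=0$ if $S$ is empty. Let $X(L,s)$ be the set of portfolios that are nonnegative on $L$ with sum $1+s$, and nonpositive on $S$ with sum $-s$. Define

$$\Phi(L,s)=\max_{\theta\ge0}\ \big\{H_s(\theta)+F_{L,s}(\theta)\big\},\qquad H_s(\theta)=\theta\Big[1+\ln\frac{1+s}{\theta}\Big], \tag{3}$$

where $H_s(0)=0$ and

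$$\begin{aligned}
F_{L,s}(\theta)=\max_{\chi,\xi,\eta\ge0}\quad&\sum_{i\in L}\chi_i\ln k_i-\sum_{j\in S}\chi_jk_j-\eta\Gamma-\sum_{i\in N}\xi_i\\
\text{s.t.}\quad&\eta+\xi_i\ge a_i\chi_i\quad(i\in L),\\
&\eta+\xi_j\ge d_j\chi_j\quad(j\in S),\\
&\sum_{i\in L}\chi_i=\theta,\qquad\sum_{j\in S}\chi_j=s.
\end{aligned}\tag{4}$$

For $s=p$, these are Problems (8) and (9) of [5]. The value $F(\Gamma)$ of the linear program without short sales, Problem (2) of [5], is $F_{N,0}(1)$.

**Theorem 2.1 (Robust Formulation for a Fixed Short Position)** *Let $L$ and $s$ be as above.*

*(i) The objective in (3) is concave and has a unique maximizer $\theta^*>0$, and*

$$\max_{x\in X(L,s)}W_{\rm ch}(x)=\Phi(L,s).$$

*(ii) If $\chi$ is optimal in (4) at $\theta^*$, this maximum is attained by $x_i=(1+s)\chi_i/\theta^*$ for $i\in L$ and $x_j=-\chi_j$ for $j\in S$.*

*(iii) Without short sales, where the models coincide, the optimal wealth is $\Phi(N,0)=e^{F(\Gamma)}$.*

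**Remarks.**

- The idea of the proof is that the dual of (4) describes the adversary, who pushes all long log-returns below a ceiling $u$ and all short returns above a floor $v$. The wealth is then at most $(1+s)e^u-sv$, and $\theta^*$ is the derivative of this expression in $u$ at its minimum.
- The derivation in [5] uses nonlinear duality, explicit stationarity equations, a change of variables and a second Lagrangian calculation. None of these is needed here, and neither is the theorem of [6].

### 2.3 A Numerical Counterexample

Theorem 2.4 of [5] makes the following claims.

- **Claim 1.** At optimality, the short position is $0$ or $p$.
- **Claim 2.** The optimal wealth is $B=\max\big\{e^{F(\Gamma)},\ \max_{\emptyset\ne L\subsetneq N}\Phi(L,p)\big\}$.

We allow every choice of $L$ in $B$. Restricting the choice, as Algorithm 2.7 of [5] does, cannot increase $B$ and so cannot avoid the failure below. By Theorem 2.1, $B$ is the largest value of $W_{\rm ch}$ over portfolios with short position $0$ or $p$. In particular, $B\le V_{\rm ch}\le V$.

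**Proposition 2.2 (Failure of Both Claims)** *Let $n=2$, $\Gamma=1$, $(k_1,k_2)=(6/5,\,1)$ and $(e^{a_1},e^{a_2})=(12/11,\,3/2)$.*

*(i) For every $p\ge1/4$, the original and split models have the unique optimal portfolio $(5/4,-1/4)$, with wealth $9/8$, whereas $B\le V_{\rm ch}<9/8$.*

*(ii) For $p=1/2$, we have $B=11/10<V_{\rm ch}$. Thus both claims fail in all three models.*

**Remarks.**

- With $c=1.96$ and a six-month horizon, as in the experiments of [5], these stocks have annual volatilities of about 6% and 29%.
- Appendix A.2 of [5] obtains Claim 1 by treating the optimal value as linear in the amount held long. The subgradient and the constant in that calculation vary with this amount. The value is concave, and its maximum can be interior.
- There is a second error: for $p=1/4$, Claim 1 holds in the original and split models but Claim 2 still fails. The derivation in [5] drops the integrality of the two budgets, which turns the split model into the chord model. Its final check finds an integral minimizer of a linearized problem, and this need not minimize the nonlinear one.

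## 3 The Case of a Variable Short Position

### 3.1 The Chord Model

In the chord model, the budget needed to move the return of stock $i$ to a level $v>0$ is

$$\gamma_i(v)=\max\Big\{\frac{\ln(k_i/v)}{a_i},\ \frac{v-k_i}{d_i}\Big\}.$$

This function is convex and nonnegative, and it vanishes at $k_i$. Define

$$C=\{r>0:(\gamma_i(r_i))_{i\in N}\in Z\},\qquad \psi(r)=(1+p)\max_i r_i-p\min_i r_i.$$

The set $C$ is compact and convex. It contains a vector with equal coordinates exactly when $\Gamma\ge\Gamma_0$, where

$$\Gamma_0=\min\Big\{\sum_i\gamma_i(v): v>0,\ \gamma_i(v)\le1\ \text{for all }i\Big\},\qquad\min\emptyset=\infty.$$

When $\Gamma\ge\Gamma_0$, let $v_0$ be the least $v$ with $(v,\dots,v)\in C$.

**Theorem 3.1 (Corrected Formulation)** *The following hold in the chord model.*

*(i) The optimal wealth is*

$$V_{\rm ch}=\max\Big\{e^{F(\Gamma)},\ \max_{1\le j<n}\ \max_{0\le s\le p}\Phi(\{1,\dots,j\},s)\Big\}.$$

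*Each $\Phi(\{1,\dots,j\},s)$ is concave in $s$. Theorem 2.1(ii), applied to a maximizing term, gives an optimal portfolio.*

*(ii) Let $h_i(v,U)=\max\{0,\ \ln(k_i/U)/a_i,\ (v-k_i)/d_i\}$. Then*

$$V_{\rm ch}=\min_{r\in C}\psi(r)=\min\big\{(1+p)U-pv:\ 0<v\le U,\ h(v,U)\in Z\big\}. \tag{5}$$

*The last problem is convex and has two variables.*

*(iii) Either every optimal portfolio has short position $p$, in which case $V_{\rm ch}=B$, or else $\Gamma\ge\Gamma_0$ and $V_{\rm ch}=v_0$.*

Part (iii) replaces Claim 1. The manager leaves leverage unused only if a best strategy for the adversary is to give all stocks the same return.

### 3.2 The Original Model

By (2), a portfolio that is optimal in the chord model guarantees at least $V_{\rm ch}$ in the original model. We now bound what is lost. For $r\in C$, let $\beta(r)=\sum_{i:\,r_i>k_i}\gamma_i(r_i)$ be the budget spent on raising returns.

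**Theorem 3.2 (Comparison with the Original Model)**

*(i) We have*

$$V_{\rm ch}\le V\le V_{\rm ch}+\frac p8\max_i k_ia_i^2e^{a_i}.$$

*If $\Gamma\ge1$, then also $V(\Gamma)\le V_{\rm ch}(\Gamma-1)$, where the argument denotes the budget.*

*(ii) If $\Gamma<\Gamma_0$, every optimal portfolio of the original model has short position $p$.*

*(iii) If $\beta(r)$ is an integer for some minimizer $r$ of $\psi$ over $C$, then $V=V_{\rm ch}$. The converse holds provided that every minimizer satisfies $\sum_i\gamma_i(r_i)=\Gamma$.*

Thus Claim 1 holds for the original model when $\Gamma<\Gamma_0$. Claim 2 also holds if, in addition, the integrality condition in (iii) is met. Without either condition, the worst-case wealth can still be computed exactly.

**Proposition 3.3 (Exact Evaluation)** *For any $x\in X$, the value $W(x)$ and a return vector attaining it can be found with $O(n^4)$ real arithmetic operations, comparisons, exponentials and logarithms.*

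By (1), $W$ is concave and this return vector is a supergradient at $x$. Cutting-plane methods can therefore be applied directly to the original model.

## 4 Conclusions

Theorem 2.4 of [5] is false as stated, although its formula is always a lower bound on the optimal wealth. The formula becomes exact once short returns are replaced by their chords and the short position is allowed to range over $[0,p]$. For a fixed position and fixed sets of long and short stocks, it follows from linear programming duality and a tangent to the exponential. We have not shown that the original model reduces in general to linear and one-variable convex programs. For that model we have proved error bounds, conditions for exactness, and an exact evaluation method.

## References

[1] J.-P. Aubin and I. Ekeland. Estimates of the duality gap in nonconvex optimization. *Mathematics of Operations Research*, 1:225–245, 1976.

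[2] A. Beck and A. Ben-Tal. Duality in robust optimization: primal worst equals dual best. *Operations Research Letters*, 37:1–6, 2009.

[3] D. Bertsimas and M. Sim. The price of robustness. *Operations Research*, 52(1):35–53, 2004.

[4] V. Chandrasekaran and P. Shah. Relative entropy relaxations for signomial optimization. *SIAM Journal on Optimization*, 26, 2016. arXiv:1409.7640.

[5] B. Kawas and A. Thiele. Short sales in Log-robust portfolio management. Report 08T-010, Industrial and Systems Engineering, Lehigh University, December 2008. A later version appeared in *European Journal of Operational Research*, 215, 2011.

[6] B. Kawas and A. Thiele. A log-robust optimization approach to portfolio management. *OR Spectrum*, 33, 2011. doi:10.1007/s00291-008-0162-3.

[7] J. Moré and S. Vavasis. On the solution of concave knapsack problems. *Mathematical Programming*, 49:397–411, 1991.

[8] M. Sion. On general minimax theorems. *Pacific Journal of Mathematics*, 8:171–176, 1958.

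[9] M. Udell and S. Boyd. Bounding duality gap for separable problems with linear constraints. *Computational Optimization and Applications*, 64, 2016. arXiv:1410.4158.

[10] P. Zipkin. Simple ranking methods for allocation of one resource. *Management Science*, 26:34–43, 1980.

## A Proofs

### A.1 Proof of Theorem 2.1

Linear programming duality applied to (4) gives

$$F_{L,s}(\theta)=\min_{(u,v,z)\in P}(\theta u-sv), \tag{6}$$

where

$$P=\{(u,v,z):z\in Z,\quad u\ge\ln k_i-a_iz_i\ (i\in L),\quad v\le k_j+d_jz_j\ (j\in S)\}.$$

So $F_{L,s}$ is concave, as is $H_s$. The inequality $e^y\ge1+y$ gives, for $\theta\ge0$,

$$(1+s)e^u\ge H_s(\theta)+\theta u,\quad\text{with equality exactly when }\theta=(1+s)e^u. \tag{7}$$

Let $M$ be the minimum of $(1+s)e^u-sv$ over $P$. It is attained, say at $(u^*,v^*,z^*)$, because minimizing over $u$ and $v$ leaves a continuous function on the compact set $Z$. Put $\theta^*=(1+s)e^{u^*}$.

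By (6) and (7),

$$H_s(\theta)+F_{L,s}(\theta)\le H_s(\theta)+\theta u^*-sv^*\le M,$$

and the second inequality is an equality exactly at $\theta^*$. The first is also an equality there. Indeed, by first-order optimality on the convex set $P$, the point $(u^*,v^*,z^*)$ minimizes the linearization $\theta^*u-sv$. Hence $\Phi(L,s)=M$, with unique maximizer $\theta^*$.

Every $x\in X(L,s)$ satisfies

$$W_{\rm ch}(x)\le g(x,z^*)\le(1+s)e^{u^*}-sv^*=M.$$

Conversely, let $(\chi,\xi,\eta)$ solve (4) at $\theta^*$, let $x\in X(L,s)$ be the portfolio in (ii), and let $z\in Z$. Apply (7) at $\theta^*$ to each $u=\ln k_i-a_iz_i$, $i\in L$, and average with weights $\chi_i/\theta^*$. With the constraints of (4), this gives

$$\begin{aligned}
g(x,z)&\ge H_s(\theta^*)+\sum_{i\in L}\chi_i(\ln k_i-a_iz_i)-\sum_{j\in S}\chi_j(k_j+d_jz_j)\\
&\ge H_s(\theta^*)+\sum_{i\in L}\chi_i\ln k_i-\sum_{j\in S}\chi_jk_j-\sum_{i\in N}(\eta+\xi_i)z_i\\
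&\ge H_s(\theta^*)+F_{L,s}(\theta^*)=M.
\end{aligned}$$

This proves (i) and (ii). For $L=N$ and $s=0$, (6) gives $F(\Gamma)=\min_Pu$, so $M=e^{F(\Gamma)}$. This proves (iii). $\square$

### A.2 Proof of Proposition 2.2

(i) Write $x=(1+t,-t)$ with $-1-p\le t\le p$. In each model the adversary may spend the whole budget on one stock. Doing so in the adverse direction is at least as harmful as the return vector $(11/10,\,1)$ for stock 1, or $(6/5,\,3/2)$ for stock 2. In all three models the worst-case wealth is therefore at most

$$\min\Big\{\frac{11+t}{10},\ \frac{12-3t}{10}\Big\}. \tag{8}$$

This equals $9/8$ at $t=1/4$ and is smaller elsewhere.

Take $t=1/4$. Both $f$ and $g$ decrease in each $z_i$, so it suffices to consider $z=(1-\tau,\tau)$ with $0\le\tau\le1$. Then

$$f=\frac{11}8\Big(\frac{12}{11}\Big)^\tau-\frac14\Big(\frac32\Big)^\tau,\qquad g=\frac{11}8\Big(\frac{12}{11}\Big)^\tau-\frac14-\frac\tau8.$$

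Both equal $9/8$ at $\tau=0$ and $\tau=1$. In the variable $w=(3/2)^\tau$, we have $f=\frac{11}8w^\alpha-\frac14w$, where $\alpha=\ln(12/11)/\ln(3/2)\in(0,1)$. This is concave in $w$, so its minimum is $9/8$. Together with (2) and (8), this settles the original and split models.

The function $g$ is strictly convex in $\tau$, so its minimum is below $9/8$. With (8), this shows that the continuous function $W_{\rm ch}$ is below $9/8$ on the whole compact set $X$. Hence $V_{\rm ch}<9/8$.

(ii) The portfolios with short position $0$ or $1/2$ have $t\in[-1,0]\cup\{-3/2,\,1/2\}$. For these, (8) is at most $11/10$, and $W_{\rm ch}(1,0)=11/10$. So $B=11/10$. At $t=1/4$, the bound $\ln(12/11)\ge1/12$ gives

$$g\ge\frac{11}8\Big(1+\frac\tau{12}\Big)-\frac14-\frac\tau8=\frac98-\frac\tau{96}\ge\frac{107}{96}>\frac{11}{10}.$$

Hence $V_{\rm ch}>B$, and no portfolio with short position $0$ or $1/2$ is optimal in the chord model. $\square$

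### A.3 Proof of Theorem 3.1

We use the minimax theorem [8] in the following form: if $X$ and $K$ are nonempty compact convex subsets of $\mathbb R^n$, then $\max_{x\in X}\min_{r\in K}r\cdot x=\min_{r\in K}\max_{x\in X}r\cdot x$.

(ii) We first show that

$$W_{\rm ch}(x)=\min_{r\in C}r\cdot x. \tag{9}$$

Given $z\in Z$, set $r_i=k_ie^{-a_iz_i}$ if $x_i\ge0$, and $r_i=k_i+d_iz_i$ otherwise. Then $\gamma_i(r_i)=z_i$, so $r\in C$, and $r\cdot x=g(x,z)$. Conversely, given $r\in C$, set $z_i=\gamma_i(r_i)$. Then $k_ie^{-a_iz_i}\le r_i\le k_i+d_iz_i$, so $g(x,z)\le r\cdot x$. This proves (9).

Against known returns, it is best to hold $1+p$ in a best stock and $-p$ in a worst one. Thus $\max_{x\in X}r\cdot x=\psi(r)$, and the minimax theorem gives the first equality in (5). For the second, the minimum of $\gamma_i$ over $[v,U]$ is attained at the point nearest $k_i$ and equals $h_i(v,U)$. So $C$ meets $[v,U]^n$ exactly when $h(v,U)\in Z$. Each $h_i$ is nonnegative and convex, so this constraint is convex.

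(i) Suppose that $x_i<0<x_j$ with $i<j$. Moving a small amount $\varepsilon$ from stock $j$ to stock $i$ preserves feasibility. For every $z\in Z$, it raises $g(x,z)$ by at least $\varepsilon(k_i-k_j)>0$. Hence every optimal portfolio lies in some $X(\{1,\dots,j\},s)$ with $j\le n$ and $s\le p$, and Theorem 2.1 gives the formula.

By (9), $W_{\rm ch}$ is concave. A convex combination of portfolios in $X(L,s)$ and $X(L,s')$ lies in $X(L,s'')$, where $s''$ is the same combination of $s$ and $s'$. So $\Phi(L,\cdot)$ is concave.

(iii) Suppose that an optimal $x$ has short position $s<p$, and let $r$ minimize $\psi$ over $C$. Then

$$V_{\rm ch}\le r\cdot x\le(1+s)\max_i r_i-s\min_i r_i=V_{\rm ch}-(p-s)\Big(\max_i r_i-\min_i r_i\Big).$$

So $r$ has equal coordinates, and $\Gamma\ge\Gamma_0$. Since $\psi(v,\dots,v)=v$, the minimality of $r$ gives $V_{\rm ch}=v_0$. If there is no such $x$, then $V_{\rm ch}=B$ by Theorem 2.1. $\square$

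### A.4 Proof of Theorem 3.2

(i) The lower bound follows from (2). On $[0,1]$, a twice differentiable function differs from its chord by at most one eighth of the supremum of its absolute second derivative. Hence $f-g\le\frac18\sum_i x_i^-k_ia_i^2e^{a_i}$, which gives the upper bound.

Now fix $x$ and minimize $g(x,\cdot)$ with budget $\Gamma-1$. With the other coordinates fixed, the problem in the short coordinates is linear, over a cube cut by one inequality. We may therefore choose a minimizer with at most one fractional short coordinate. Round that coordinate up to 1. The resulting vector uses budget at most $\Gamma$, has no larger value of $g$, and satisfies $f=g$. Maximizing over $x$ gives $V(\Gamma)\le V_{\rm ch}(\Gamma-1)$.

(ii) The compact set $C$ contains no vector with equal coordinates, so $\max_i r_i-\min_i r_i\ge\delta$ on $C$ for some $\delta>0$. By (5), $V\ge V_{\rm ch}\ge p\delta$ for every limit $p$. Thus $W$ is unbounded above on the hyperplane $\sum_i x_i=1$. An optimal portfolio with short position below its limit would be a local maximizer of the concave function $W$ on this hyperplane. It would then be a global maximizer, a contradiction.

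(iii) Replacing $R$ by its convex hull does not change $W$. The minimax theorem therefore gives

$$V=\min_{r\in\operatorname{conv}R}\psi(r). \tag{10}$$

Suppose that $r$ minimizes $\psi$ over $C$ and that $\beta(r)$ is an integer. Let $J=\{i:r_i>k_i\}$. The vector $(\gamma_i(r_i))_{i\in J}$ lies in the unit cube and has integer sum, so it is a convex combination of 0–1 vectors $\zeta$ with that sum. For each $\zeta$, replacing $r_i$ by $k_i+d_i\zeta_i$ on $J$ gives a point of $R$, and the same combination of these points is $r$. By (10), $V\le\psi(r)=V_{\rm ch}$.

For the converse, note that

$$\gamma_i(k_ie^{a_iy})\le|y|\quad\text{for }|y|\le1,\qquad\text{with strict inequality for }0<y<1. \tag{11}$$

So $\operatorname{conv}R\subseteq C$. If $V=V_{\rm ch}$, then by (10) some minimizer of $\psi$ over $C$ is a convex combination $r=\sum_m\lambda_mr^m$, with $\lambda_m>0$ and $r^m=(k_ie^{a_iy_i^m})_i\in R$. By the hypothesis, convexity and (11),

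$$\Gamma=\sum_i\gamma_i(r_i)\le\sum_m\lambda_m\sum_i\gamma_i(r_i^m)\le\sum_m\lambda_m\sum_i|y_i^m|\le\Gamma.$$

Equality holds throughout. In particular, $\gamma_i$ is affine on the interval spanned by the numbers $r_i^m$. Since $\gamma_i$ is strictly convex below $k_i$, there are two cases.

- If $r_i<k_i$, then $r_i^m=r_i$ and $|y_i^m|=\gamma_i(r_i)$ for all $m$.
- If $r_i\ge k_i$, then $y_i^m\ge0$ for all $m$, and equality in (11) forces $y_i^m\in\{0,1\}$.

For any $m$ we also have $\sum_i|y_i^m|=\Gamma$. Therefore

$$\beta(r)=\Gamma-\sum_{i:\,r_i<k_i}\gamma_i(r_i)=\sum_{i:\,r_i\ge k_i}y_i^m,$$

which is an integer. $\square$

### A.5 Proof of Proposition 3.3

Discard the stocks with $x_i=0$, and let $L\neq\emptyset$ and $S$ be the long and short stocks. The function $f(x,\cdot)$ strictly decreases in each remaining coordinate. If $\Gamma\ge|L|+|S|$, set all of them to 1. Otherwise every minimizer uses the whole budget.

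For $i\in L$ and real $\tau$, the minimizer of $x_ik_ie^{-a_iz}+e^\tau z$ over $z\in[0,1]$ is

$$z_i(\tau)=\min\Big\{1,\ \max\Big\{0,\ \frac{\ln(x_ik_ia_i)-\tau}{a_i}\Big\}\Big\}.$$

So $(z_i(\tau))_{i\in L}$ minimizes the long part of $f$ among vectors with the same sum $\ell(\tau)=\sum_{i\in L}z_i(\tau)$. The function $\ell$ is continuous and piecewise linear, with at most $2n$ breakpoints. Between the first and last of these it takes every value in $[0,|L|]$. If $S$ is empty, solve $\ell(\tau)=\Gamma$ and stop.

Otherwise, a minimizer has at most one fractional short coordinate, because $f$ is strictly concave along a transfer of budget between two such coordinates. Hence, for some $j\in S$ and some integer $0\le m<|S|$, exactly $m$ coordinates in $S\setminus\{j\}$ equal 1 and the others equal 0. The ones may be placed at the $m$ largest values of $x_i^-d_i$ in that set. We may then take the long coordinates to be $z_i(\tau)$, with $z_j=\Gamma-m-\ell(\tau)$.

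Enumerate $j$, $m$ and the bounded linear pieces of $\ell$. There are $O(n^3)$ choices. For each, the condition $0\le z_j\le1$ selects a closed interval of $\tau$, possibly empty, on which

$$f=A_0+A_1e^\tau-A_2e^{b\tau}.$$

After an initial sorting, the constants can be computed in $O(n)$ operations. The derivative either vanishes identically or has at most one zero, which is given by a logarithm. It thus suffices to test the endpoints of the interval and that zero, if it lies in the interval. All candidates are feasible and one is a global minimizer, so the best of them gives $W(x)$ and its return vector in $O(n^4)$ operations. $\square$
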